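\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{cite}

\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\dist}{\mathrm{dist}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bz}{\mathbf{z}}

\begin{document}
\title{An Elementary Stability Proof for Monotone Voltage Control in Linearized Distribution Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Learned voltage controllers are often constrained to be monotone so that they come with a stability guarantee. Shi, Qu, Low, Anandkumar and Wierman gave such a guarantee for continuous-time local control of a linearized radial grid, using Krasovskii's method, a null-space analysis and LaSalle's invariance principle. We prove their theorem in two short paragraphs with none of these tools. In a norm weighted by the inverse reactance matrix, the voltage never moves away from any safe profile, and a persistent violation would make a squared distance negative. The proof needs only that each local policy is continuous, nonincreasing and zero exactly on its safe band, so the original smoothness, strictness and growth assumptions can be dropped. In the same setting, it also gives convergence to a single safe profile and a bound on the time needed to reach any given tolerance.
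\end{abstract}

\section{Introduction}

Inverters in a distribution grid can correct a voltage violation by adjusting their reactive power in response to local measurements. Reinforcement learning (RL) is an attractive way to tune this response. However, the action of one inverter shifts the voltages of the others, so a collection of sensible local rules still needs a proof of joint stability.

Shi, Qu, Low, Anandkumar and Wierman~\cite[Theorem~1]{shi} addressed this for the linearized grid model. Their theorem says that the voltages approach the safe set if each policy is continuously differentiable, zero on its safe band, strictly decreasing outside it, and unbounded. Their Lyapunov function measures the size of the control action. Its derivative involves the Jacobian of the policy, which is singular whenever some bus is inside its band. Most of the proof is spent on this singularity, and the final step is delegated to LaSalle's principle.

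This leads to the question of the present paper: \emph{Can voltage stability be deduced from monotonicity directly, without differentiating the policy and without a general convergence theorem?}

\textbf{Contributions.} We show that it can. In the model of~\cite{shi}, we prove stability for all continuous nonincreasing policies that vanish exactly on their safe bands (Theorem~\ref{thm:main}). This class contains every policy allowed in~\cite[Theorem~1]{shi}. The proof differentiates one quadratic function and bounds one term of the resulting sum. It involves no limit sets or subsequences, and it imports only elementary linear algebra and the basic existence theorem for differential equations. Under the same assumptions, the argument bounds the recovery time to any tolerance and shows that the voltage has a limit (Corollary~\ref{cor:time}). It also avoids an intermediate claim of~\cite{shi} that fails for some admissible policies (Section~\ref{sec:case}).

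\textbf{Related Work.} The ingredients of the proof come from two lines of research.

\textit{Stability of Local Voltage Control.} A discrete-time version of~\cite{shi}, again based on a Krasovskii-type function, appears in~\cite{feng}. Also in discrete time, \cite{cui} proves local exponential stability under slope bounds that exclude a deadband, and \cite{yan} bounds the asymptotic deviation for linear gains with deadband and saturation. Closest to our argument are two papers that use the same weighted norm. Qu, Li and Dahleh~\cite{qu} take the squared distance to the midpoint of the safe set as a Lyapunov function for a particular discrete-time controller, and then show that the control increments vanish. Yuan, Feng, Shi and Cort\'es~\cite[Theorem~III.3]{yuan} combine the squared distance to a unique equilibrium with monotonicity of the policy. Their strict decrease comes from a leakage term in the update rule. The system studied here has no such term, and every safe profile is an equilibrium.

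\textit{Fej\'er Monotonicity.} A trajectory whose distance to every point of a set is nonincreasing is called Fej\'er monotone. The idea is classical for linear inequalities~\cite{motzkin} and for flows of monotone operators~\cite{bruck,peypouquet}. Indeed, the closed loop below is a convex gradient flow in the weighted norm, so one could finish by citing Bruck's convergence theorem~\cite{bruck}. One could also apply LaSalle's principle to the function of~\cite{qu}. Both routes leave the passage to the limit inside the cited theorem. We claim neither the norm nor Fej\'er monotonicity as new. Our contribution is to combine them with a bound at a single bus, after which no convergence theorem is needed.

\section{Preliminaries}

This section recalls the model and the stability notion of~\cite{shi}, and then outlines the original proof.

\subsection{Linear Model of a Radial Network}

The grid is a tree on the nodes $\{0,1,\ldots,n\}$, rooted at the substation $0$. Each line $e$ has reactance $x_e>0$, and $P_i$ is the set of lines between the substation and bus $i$. In the linearized branch flow model~\cite{baran}, the voltages $\bv$ and the reactive injections $\mathbf{q}$ are related by
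\begin{equation}\label{eq:model}
\bv=X\mathbf{q}+\bv^{env},\qquad X_{ij}=2\sum_{e\in P_i\cap P_j}x_e,
\end{equation}
where $\bv^{env}$ is a constant vector. We include a proof of the following standard fact for completeness.

\begin{proposition}\label{prop:pd}
The symmetric matrix $X$ is positive definite.
\end{proposition}
\begin{proof}
We have $\bz^\top X\bz=2\sum_e x_e\big(\sum_{i:\,e\in P_i}z_i\big)^2$. If $\bz\ne0$, take a bus $j$ farthest from the root among those with $z_j\neq0$. For the line from $j$ to its parent, the inner sum is $z_j\neq 0$.
\end{proof}

No other property of the network will be used.

\subsection{Closed Loop and Voltage Stability}

Every bus $i$ has a safe band $[\underline v_i,\bar v_i]$, with $\underline v_i\le\bar v_i$, and applies a local policy $\dot q_i=g_i(v_i)$. As in~\cite{shi}, the injection $q_i$ is unconstrained. We omit the policy parameters $\theta_i$ from the notation. With $g(\bv)=(g_i(v_i))_{i=1}^n$, the closed loop is
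\begin{equation}\label{eq:loop}
\dot\bv=Xg(\bv).
\end{equation}
By a solution we mean one continued forward from $t=0$ as far as possible. For continuous $g$, every initial value has a solution, and every bounded solution is defined on all of $[0,\infty)$~\cite[Ch.~II]{hartman}.

Let $S_v=\prod_i[\underline v_i,\bar v_i]$ be the safe set. We write $\|\cdot\|$ and $\dist$ for the Euclidean norm and distance.

\begin{definition}[Voltage stability~\cite{shi}]\label{def:stab}
Voltage stability holds if $\dist(\bv(t),S_v)\to0$ as $t\to\infty$ along every solution of~\eqref{eq:loop}, whatever the values of $\bv^{env}$ and $\bv(0)$.
\end{definition}

By Proposition~\ref{prop:pd}, $\|\bz\|_*=(\bz^\top X^{-1}\bz)^{1/2}$ is a norm. Define the weighted distance to the safe set and the worst violation by
\[
D(\bv)=\min_{\bs\in S_v}\|\bv-\bs\|_*,\quad
\delta(\bv)=\max_i\dist(v_i,[\underline v_i,\bar v_i]).
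\]
These are the distances to $S_v$ in the norms $\|\cdot\|_*$ and $\|\cdot\|_\infty$. If $\lambda$ and $\Lambda$ are the smallest and largest eigenvalues of $X$, then $\|\bz\|^2/\Lambda\le\|\bz\|_*^2\le\|\bz\|^2/\lambda\le n\|\bz\|_\infty^2/\lambda$, and so
\begin{equation}\label{eq:norms}
\dist(\bv,S_v)/\sqrt{\Lambda}\ \le\ D(\bv)\ \le\ \sqrt{n/\lambda}\;\delta(\bv).
\end{equation}

\subsection{Existing Work: The Krasovskii--LaSalle Argument}
\label{sec:existing}

Theorem~1 of~\cite{shi} asserts voltage stability when each $g_i$ is continuously differentiable, vanishes on $[\underline v_i,\bar v_i]$, is strictly decreasing on $(-\infty,\underline v_i]$ and on $[\bar v_i,\infty)$, and satisfies $|g_i(v_i)|\to\infty$ as $v_i\to\infty$. The proof there uses
\begin{equation}\label{eq:kras}
V=\tfrac12\,g^\top Xg,\qquad
\dot V=(Xg)^\top\frac{\partial g}{\partial\bv}\,(Xg).
\end{equation}
Growth of the policies is invoked to make $V$ radially unbounded. To locate the zeros of $\dot V$, the buses are split into safe and unsafe ones, and a principal submatrix of $X$ is used to argue that $Xg$ cannot be a nonzero null vector of the Jacobian. LaSalle's invariance principle then gives the conclusion.

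\section{Main Results}

We first state the stability theorem and explain its mechanism. We then record the quantitative information that the same argument provides.

\subsection{Key Idea: Measure the Distance to Every Safe Profile}

\begin{theorem}\label{thm:main}
Suppose each $g_i:\mathbb{R}\to\mathbb{R}$ is continuous and nonincreasing, and its zero set is exactly $[\underline v_i,\bar v_i]$. Then every solution of~\eqref{eq:loop} is defined for all $t\ge0$, and voltage stability holds in the sense of Definition~\ref{def:stab}.
\end{theorem}

A policy that vanishes on its band and is strictly decreasing on the two adjoining closed half-lines is nonincreasing and has no other zeros. Hence Theorem~\ref{thm:main} contains~\cite[Theorem~1]{shi} in full, including the case where a band is a single point. It also covers nonincreasing ReLU networks and bounded policies, provided they vanish exactly on the band.

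In place of~\eqref{eq:kras} we use the functions
\begin{equation}\label{eq:W}
W_\bs(\bv)=\tfrac12\|\bv-\bs\|_*^2,\qquad \bs\in S_v.
\end{equation}
They do not involve the policy, so no Jacobian appears and no growth condition is needed. The weight $X^{-1}$ cancels the network coupling in~\eqref{eq:loop}, and $\dot W_\bs$ splits into one nonpositive term per bus.

A single center $\bs$ shows directly that a violation of fixed size cannot last forever. One must still rule out that it keeps coming back, which is the usual task of an invariance principle. Using all centers at once settles this immediately, because it makes the distance $D$ itself nonincreasing. The complete proof is in Appendix-A.

\subsection{Recovery Time}

For $\varepsilon>0$, let
\begin{equation}\label{eq:m}
m(\varepsilon)=\min_i\,\min\{g_i(\underline v_i-\varepsilon),\,-g_i(\bar v_i+\varepsilon)\}
\end{equation}
be the weakest response of any bus to a violation of size $\varepsilon$. Under the assumptions of Theorem~\ref{thm:main}, it is the least of $2n$ positive numbers, so $m(\varepsilon)>0$.

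\begin{corollary}\label{cor:time}
Under the assumptions of Theorem~\ref{thm:main}, every solution converges to a point of $S_v$. Moreover, for each $\varepsilon>0$, we have $\dist(\bv(t),S_v)\le\varepsilon\sqrt{n\Lambda/\lambda}$ whenever
\[
t\ \ge\ T_\varepsilon:=\frac{D(\bv(0))^2}{2\,\varepsilon\,m(\varepsilon)}.
\]
\end{corollary}

The corollary is proved in Appendix-B. It is not needed for Theorem~\ref{thm:main}.

\section{Case Study}
\label{sec:case}

Two small examples, in normalized units, compare~\eqref{eq:W} with other natural Lyapunov functions.

\textbf{A Policy with a Flat Point.} Take $n=1$ and $X=1$. Let $h(y)=3y^4-8y^3+6y^2$, so that $h'(y)=12y(y-1)^2$. Set $g(v)=-h(v-\bar v)$ above the band, $g(v)=h(\underline v-v)$ below it, and $g(v)=0$ on it. This policy meets all the assumptions in Section~\ref{sec:existing}. At the unsafe voltage $v=\bar v+1$, however, $g'(v)=0$, and~\eqref{eq:kras} gives $\dot V=0$.

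Thus the claim in~\cite[Appendix-A]{shi} that $\dot V$ vanishes only on $S_v$ fails for this policy. Its proof takes $g_i'\ne0$ outside the band, which does not follow from strict monotonicity. The theorem itself remains true. Our argument is unaffected by the flat point, where $\dot W_{\bar v}=-h(1)=-1$.

\textbf{Two Competing Buses.} Take the path $0$--$1$--$2$ with both reactances equal to $1/2$, so that
$X=\left[\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right]$.
Use the linear deadband policies $g_i(v_i)=k_i([\underline v_i-v_i]^+-[v_i-\bar v_i]^+)$, where $[y]^+=\max(y,0)$, $k_1=1$ and $k_2=7$. Theorem~\ref{thm:main} applies, with $m(\varepsilon)=\varepsilon$.

At $\bv=(\bar v_1+3,\ \underline v_2-1)$, the nearest safe profile is $\bs=(\bar v_1,\underline v_2)$. Here $g(\bv)=(-3,7)$ and $\dot\bv=(4,11)$, so
\[
\tfrac{d}{dt}\,\tfrac12\dist(\bv,S_v)^2=12-11>0,\qquad
\dot W_\bs=-9-7<0.
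\]
The Euclidean distance in Definition~\ref{def:stab} can therefore increase. This is why the proof works with the weighted distance.

\section{Conclusion}

For continuous-time local control of a linearized radial grid, we gave an elementary proof that continuous nonincreasing policies vanishing exactly on their safe bands achieve voltage stability. The proof rests on the fact that the weighted distance to every safe profile is nonincreasing. It uses the constancy of $X$ and the absence of limits on the injections. Finding an equally short argument for nonlinear power flow or limited inverter capacity is a natural next step.

\begin{thebibliography}{11}

\bibitem{shi}
Y.~Shi, G.~Qu, S.~Low, A.~Anandkumar, and A.~Wierman, ``Stability constrained reinforcement learning for real-time voltage control,'' arXiv:2109.14854, 2021.

\bibitem{feng}
J.~Feng, Y.~Shi, G.~Qu, S.~H. Low, A.~Anandkumar, and A.~Wierman, ``Stability constrained reinforcement learning for decentralized real-time voltage control,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~11, 2024.

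\bibitem{cui}
W.~Cui, J.~Li, and B.~Zhang, ``Decentralized safe reinforcement learning for voltage control,'' arXiv:2110.01126, 2021.

\bibitem{yan}
M.~Yan, T.~Joswig-Jones, B.~Zhang, Y.~Chen, and W.~Cui, ``Switching-reference voltage control for distribution systems with AI-training data centers,'' arXiv:2603.15588, 2026.

\bibitem{qu}
G.~Qu, N.~Li, and M.~Dahleh, ``Real-time decentralized and robust voltage control in distribution networks,'' arXiv:1606.08101, 2016.

\bibitem{yuan}
Z.~Yuan, J.~Feng, Y.~Shi, and J.~Cort\'es, ``Stability constrained voltage control in distribution grids with arbitrary communication infrastructure,'' arXiv:2507.18158, 2025.

\bibitem{motzkin}
T.~S. Motzkin and I.~J. Schoenberg, ``The relaxation method for linear inequalities,'' \emph{Canad. J. Math.}, vol.~6, pp. 393--404, 1954.

\bibitem{bruck}
R.~E. Bruck, ``Asymptotic convergence of nonlinear contraction semigroups in Hilbert space,'' \emph{J. Funct. Anal.}, vol.~18, pp. 15--26, 1975.

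\bibitem{peypouquet}
J.~Peypouquet and S.~Sorin, ``Evolution equations for maximal monotone operators: Asymptotic analysis in continuous and discrete time,'' \emph{J. Convex Anal.}, vol.~17, pp. 1113--1163, 2010.

\bibitem{baran}
M.~E. Baran and F.~F. Wu, ``Network reconfiguration in distribution systems for loss reduction and load balancing,'' \emph{IEEE Trans. Power Del.}, vol.~4, no.~2, pp. 1401--1407, 1989.

\bibitem{hartman}
P.~Hartman, \emph{Ordinary Differential Equations}, 2nd~ed. SIAM, 2002.

\end{thebibliography}

\section*{Appendix-A: Proof of the Stability Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For every $\bs\in S_v$, along any solution of~\eqref{eq:loop},
\begin{equation}\label{eq:key}
\dot W_\bs=(\bv-\bs)^\top X^{-1}\dot\bv=\sum_{i=1}^n(v_i-s_i)\,g_i(v_i).
\end{equation}
Each term is at most zero, because $g_i$ is nonincreasing and $g_i(s_i)=0$. So $\|\bv(t)-\bs\|_*$ is nonincreasing for every $\bs\in S_v$. In particular, the solution is bounded and exists for all $t\ge0$. Taking the minimum over $\bs$ shows that $D(\bv(t))$ is nonincreasing as well.

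Suppose $D(\bv(t))$ has a positive limit. By~\eqref{eq:norms}, there is then an $\varepsilon>0$ such that, at every time, some bus $i$ is at least $\varepsilon$ outside its band (the bus may vary with time). Fix $\bs\in S_v$. That bus has $|v_i-s_i|\ge\varepsilon$ and, by monotonicity and~\eqref{eq:m}, $|g_i(v_i)|\ge m(\varepsilon)>0$. Keeping only its term in~\eqref{eq:key} gives
\begin{equation}\label{eq:drop}
\dot W_\bs\le-\varepsilon\,m(\varepsilon)
\end{equation}
for all $t\ge 0$, which is impossible since $W_\bs\ge0$. Hence $D(\bv(t))\to0$, and $\dist(\bv(t),S_v)\to0$ by~\eqref{eq:norms}.
\end{proof}

\section*{Appendix-B: Proof of the Recovery Time Bound}

\begin{proof}[Proof of Corollary~\ref{cor:time}]
Choose $\bs\in S_v$ with $\|\bv(0)-\bs\|_*=D(\bv(0))$. If $\delta(\bv(t))>\varepsilon$ throughout $[0,T_\varepsilon]$, then~\eqref{eq:drop} holds on this interval, and integration gives $W_\bs(\bv(T_\varepsilon))\le0$. This forces $\bv(T_\varepsilon)=\bs\in S_v$, a contradiction. So there are $\tau\le T_\varepsilon$ and $\bs'\in S_v$ with $\|\bv(\tau)-\bs'\|_\infty\le\varepsilon$. Since $\|\bv(t)-\bs'\|_*$ is nonincreasing, for all $t\ge T_\varepsilon$ we have
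\[
\|\bv(t)-\bs'\|\le\sqrt\Lambda\,\|\bv(\tau)-\bs'\|_*\le\varepsilon\sqrt{n\Lambda/\lambda}.
\]
This proves the bound. It also shows that after time $T_\varepsilon$ the trajectory stays in one ball of radius $\varepsilon\sqrt{n\Lambda/\lambda}$. As $\varepsilon$ is arbitrary, $\bv(t)$ converges by the Cauchy criterion. Its limit is at distance zero from the closed set $S_v$, and so belongs to it.
\end{proof}

\end{document}
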